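# A Short Proof of the Markov Entanglement Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Peng (2025) proved that the Q-value of a two-agent Markov decision process splits into local Q-values for all rewards *if and only if* its transition matrix is separable, that is, an affine combination of tensor products of transition matrices. Their proof of necessity uses an orthogonal complement in a space of matrices, a spectral radius estimate, and singular value decompositions.

We prove the same theorem with none of these tools. Value decomposition forces each agent's one-step law to depend only on its own state and action. Cutting the transition matrix into blocks then gives a separable representation in closed form, checked in one line. The same argument covers $N$ agents, for whom separability is sufficient but, once $N\ge3$, no longer necessary.

## 1. Introduction

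Evaluating a policy in a multi-agent Markov decision process (MDP) means solving a linear system whose size is exponential in the number of agents. A common remedy is *value decomposition*: each agent computes a value from its own rewards, and the results are added. It is natural to ask when this sum is exactly the global value.

Chen and Peng (2025) answered the question for two agents. They call a joint transition matrix *separable* if it is an affine combination of independent systems, and *entangled* otherwise. Their main result, Theorems 1 and 2 of their paper, is the equivalence

$$\text{separable transition matrix}\iff\text{exact value decomposition for all rewards}.$$

The forward implication is a direct calculation. The difficulty is in the converse, which must produce a tensor representation from information about values.

### 1.1 This Paper

We prove both theorems under their original hypotheses, without invoking any earlier result. The converse takes two short steps.

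**From values to marginals.** Let $P$ be the joint transition matrix and $\gamma>0$ the discount factor. Value decomposition says that $(I-\gamma P)^{-1}$ preserves the space of functions of either agent alone. Hence so does $P$, and each agent has a marginal transition matrix, $P_A$ or $P_B$, that ignores the other agent.

**From marginals to a formula.** Let $x,x'$ range over the $m$ state-action pairs of agent $A$. Then

$$\boxed{\;P=\sum_{x,x'}P_A(x'\mid x)\;T_{xx'}\otimes C_{xx'}\;-\;(m-1)\,I\otimes P_B\;}\tag{1}$$

Here $T_{xx'}$ moves $x$ to $x'$ and fixes every other pair, and $C_{xx'}$ is the transition matrix of $B$ conditional on $A$ moving from $x$ to $x'$. Eq. (1) is the required representation.

### 1.2 Other Related Work

The only earlier proof of the equivalence that we know is that of Chen and Peng (2025). Our proof of sufficiency keeps their "absorbing" identity, but inserts it in the Bellman equation instead of a power series. Our contribution is the proof of necessity.

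The intermediate condition on marginals is classical. For Markov chains it is lumpability with respect to each coordinate (Kemeny and Snell 1960), and it is the condition defining a faithful coupling (Rosenthal 1997). In physics it is called *non-signalling* (see Popescu and Rohrlich 1994).

It is also known that non-signalling distributions are affine combinations of product distributions. See Barrett (2007), Al-Safi and Short (2013), and Degorre et al. (2011), who trace the fact to work in quantum logic from the 1980s. The conclusion of our second step is therefore not new. The closest construction is the transcript-guessing argument of Degorre et al. (2011, Lemma 2), of which Eq. (1) can be read as a closed-form variant. These papers do not consider value functions. What we add is the reduction of value decomposition to non-signalling, and a block computation that replaces the earlier proofs of the affine representation. Section 4.3 compares the arguments.

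### 1.3 Notations

We write $e$ for an all-ones vector and $I$ for an identity matrix, with sizes set by context. A *transition matrix* is a nonnegative square matrix whose rows sum to one. The entry of $M$ in row $x$ and column $x'$ is $M(x'\mid x)$. The matrix $E_{xx'}$ has a one in that position and zeros elsewhere. Tensor products are given by

$$(f\otimes g)(x,y)=f(x)g(y),\qquad (M\otimes M')(x',y'\mid x,y)=M(x'\mid x)\,M'(y'\mid y).$$

## 2. Model

Let $X$ and $Y$ be the finite sets of state-action pairs of agents $A$ and $B$, and put $m=|X|$. The two sets may differ in size. A joint policy $\pi$ induces a transition matrix $P=P^\pi_{AB}$ on $X\times Y$. Our arguments apply to every transition matrix on this set.

For local rewards $r_A\in\mathbb R^X$ and $r_B\in\mathbb R^Y$ and a discount factor $\gamma\in[0,1)$, the global Q-value is

$$Q^\pi_{AB}=(I-\gamma P)^{-1}(r_A\otimes e+e\otimes r_B).$$

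The inverse exists because $\|\gamma P\|_\infty<1$.

### 2.1 Local Q-values

Following Chen and Peng, let $\mu$ be the stationary occupancy measure, with local pairs of zero mass discarded. The local transition matrix and local Q-value of agent $A$ are

$$P^\pi_A(x'\mid x)=\sum_y\mu(y\mid x)\sum_{y'}P(x',y'\mid x,y),\qquad Q^\pi_A=(I-\gamma P^\pi_A)^{-1}r_A.\tag{2}$$

Exchanging the agents defines $P^\pi_B$ and $Q^\pi_B$. All we use about $\mu$ is that its conditional laws are probability distributions.

## 3. Sufficient Condition for Exact Value Decomposition

**Definition 1 (Separability; Chen and Peng 2025).** The matrix $P$ is **separable** if

$$P=\sum_{j=1}^K c_j\,P_A^{(j)}\otimes P_B^{(j)}\tag{3}$$

for some transition matrices $P_A^{(j)},P_B^{(j)}$ and real numbers $c_j$, possibly negative, that sum to one. Otherwise $P$ is **entangled**.

**Theorem 1 (Chen and Peng 2025, Theorem 1).** *If Eq. (3) holds, then $P^\pi_A=\sum_jc_jP_A^{(j)}$ and $P^\pi_B=\sum_jc_jP_B^{(j)}$. Moreover, for all rewards,*

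$$Q^\pi_{AB}=Q^\pi_A\otimes e+e\otimes Q^\pi_B.$$

### 3.1 Proof of Sufficiency

Summing Eq. (3) over $y'$ gives

$$\sum_{y'}P(x',y'\mid x,y)=\sum_jc_jP_A^{(j)}(x'\mid x).$$

This does not depend on $y$, so it equals its average $P^\pi_A(x'\mid x)$ in Eq. (2). That proves the formula for $P_A^\pi$, and shows that $P(f\otimes e)=(P^\pi_Af)\otimes e$ for every $f$. Taking $f=Q^\pi_A$, and arguing in the same way for $B$, we get

$$(I-\gamma P)(Q^\pi_A\otimes e)=r_A\otimes e,\qquad (I-\gamma P)(e\otimes Q^\pi_B)=e\otimes r_B.$$

Add the two equations and apply $(I-\gamma P)^{-1}$. $\square$

## 4. Necessary Condition for Exact Value Decomposition

In the converse, each local value may depend on the local reward in any way. Neither linearity nor continuity is assumed.

**Theorem 2 (Chen and Peng 2025, Theorem 2).** *Let $0<\gamma<1$. Suppose that maps $Q_A:\mathbb R^X\to\mathbb R^X$ and $Q_B:\mathbb R^Y\to\mathbb R^Y$ satisfy*

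$$Q^\pi_{AB}=Q_A(r_A)\otimes e+e\otimes Q_B(r_B)\qquad\text{for all }r_A,r_B.\tag{4}$$

*Then $P$ is separable.*

### 4.1 Proof of Necessity

**Step 1: From Values to Marginals.** Let $U=\{f\otimes e:f\in\mathbb R^X\}$. Subtract Eq. (4) at the rewards $(0,0)$ from Eq. (4) at $(f,0)$:

$$(I-\gamma P)^{-1}(f\otimes e)=\big(Q_A(f)-Q_A(0)\big)\otimes e.$$

Thus the injective linear map $(I-\gamma P)^{-1}$ sends the finite-dimensional space $U$ into itself, hence onto itself. So $I-\gamma P$ preserves $U$, and since $\gamma\neq0$, so does $P$.

Taking $f$ to be the indicator of $x'$ in $P(f\otimes e)\in U$ shows that the first sum below does not depend on $y$. By symmetry, the second does not depend on $x$. They therefore define transition matrices

$$P_A(x'\mid x):=\sum_{y'}P(x',y'\mid x,y),\qquad P_B(y'\mid y):=\sum_{x'}P(x',y'\mid x,y).\tag{5}$$

**Step 2: From Marginals to a Formula.** Cut $P$ into blocks:

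$$P=\sum_{x,x'}E_{xx'}\otimes P_{xx'},\qquad P_{xx'}(y'\mid y):=P(x',y'\mid x,y).$$

By the first half of Eq. (5), every row of the nonnegative block $P_{xx'}$ sums to $P_A(x'\mid x)$. Hence $P_{xx'}=P_A(x'\mid x)\,C_{xx'}$ for a transition matrix $C_{xx'}$; if the block is zero, take $C_{xx'}=I$. By the second half, $\sum_{x'}P_{xx'}=P_B$ for every $x$.

Let $T_{xx'}=E_{xx'}+I-E_{xx}$, the transition matrix that moves $x$ to $x'$ and fixes every other pair. Then

$$\sum_{x,x'}T_{xx'}\otimes P_{xx'}\;=\;P+\sum_x(I-E_{xx})\otimes P_B\;=\;P+(m-1)\,I\otimes P_B.\tag{6}$$

Substituting $P_{xx'}=P_A(x'\mid x)\,C_{xx'}$ gives Eq. (1). Every tensor factor there is a transition matrix, and the coefficients sum to $m-(m-1)=1$. $\square$

**Remark.** Step 1 needs $f$ to range only over a basis. The theorem therefore still holds if Eq. (4) is assumed only for rewards bounded by given positive constants.

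### 4.2 An Illustrative Example

Let $X=Y=\{0,1\}$, and let $P(x',y'\mid x,y)=\frac12$ when $x'+y'\equiv xy\pmod 2$. Chen and Peng (2025, Appendix C) use this matrix to show that negative coefficients can be unavoidable. It is also the box of Popescu and Rohrlich (1994).

Write $K_b$ for the transition matrix that sends both points to $b$, and $F$ for the one that swaps them. Both marginals equal $\frac12(K_0+K_1)$, and $C_{xx'}$ sends $y$ to $x'+xy \bmod 2$. Eq. (1) reads

$$P=\tfrac12\big(I\otimes K_0+K_1\otimes K_1+K_0\otimes I+I\otimes F\big)-I\otimes\tfrac12(K_0+K_1).$$

### 4.3 Comparisons with Earlier Proofs

The original proof of Theorem 2 (Chen and Peng 2025, Appendix D) has three parts.

1. It finds the dimension of the span of the transition matrices, and uses a second dimension count to identify the orthogonal complement of their tensor products.
2. It shows that $P$ is separable exactly when $(1-\gamma)(I-\gamma P)^{-1}$ is. This takes two Neumann series and an estimate on complex eigenvalues.
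3. It applies singular value decompositions to an element of the complement, extracts a reward, and reaches a contradiction.

Step 1 removes the second part, because invariance of a subspace passes to an inverse with no estimate. Eq. (6) removes the first and third, because it exhibits the representation. The conclusion is also more explicit: $m^2+1$ terms suffice, and at most one coefficient is negative.

After Step 1, one could instead appeal to the non-signalling literature, but the proofs there involve more work than Eq. (6). Al-Safi and Short (2013, Theorem 2) define signed weights from the marginals of all subsets of parties. They verify their formula through a separate uniqueness lemma, proved by induction. Degorre et al. (2011) give a basis argument, written out for binary outputs (their Theorem 1). They also give a general construction that guesses the transcript of a communication protocol and analyzes four cases (their Lemma 2). In their language, Eq. (6) has the agents guess $x$, with $A$ staying put when the guess is wrong.

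## 5. Extension to Multi-agent MDPs

Now let $P$ be a transition matrix on $X_1\times\cdots\times X_N$, and let the global reward be $\sum_ir_i(x_i)$. Separability is defined as in Eq. (3), with $N$ factors in each term. *Exact decomposition* means that there are maps $Q_i$ such that, for all rewards, the global Q-value at $(x_1,\dots,x_N)$ is $\sum_iQ_i(r_i)(x_i)$.

Chen and Peng state Theorem 2 for two agents. This section, which is not needed for the proofs above, shows that the restriction is essential and gives the correct general statement.

**Proposition 1.** *Let $N\ge2$ and $0<\gamma<1$.*

*(a) Exact decomposition holds if and only if, for every $i$, the law of $x_i'$ under $P(\cdot\mid x_1,\dots,x_N)$ depends only on $x_i$.*

*(b) The matrix $P$ is separable if and only if, for every $i$, the hypothesis of Theorem 2 holds when $A$ is agent $i$ and $B$ is all the other agents merged into one.*

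*Proof.* (a) Step 1, applied to the functions of $x_i$ alone, gives necessity. Conversely, let $P_i$ be the marginal transition matrix of agent $i$. As in Section 3.1, $I-\gamma P$ sends $(I-\gamma P_i)^{-1}r_i$ to $r_i$, both viewed as functions on the product. Sum over $i$.

(b) A separable $P$ remains separable when agents are merged, so Theorem 1 gives one direction. For the other, let $W_i$ be the space of functions that do not depend on $x_i$. By Step 1, $P$ preserves every $W_i$. We show by induction on $N$ that every real matrix $M$ with this property is a linear combination of tensor products of transition matrices. (For transition matrices $M$, this is contained in Theorem 2 of Al-Safi and Short 2013.)

For $N=0$, $M$ is a scalar and there is nothing to prove. For $N\ge1$, cut $M$ into blocks $M_{xx'}$ along the first agent. With $\delta_{x'}$ the indicator of $x'$, we have

$$M_{xx'}\,g=\big(M(\delta_{x'}\otimes g)\big)(x,\cdot).$$

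Hence each block preserves the functions that do not depend on $x_i$, for every $i\ge2$. Summing over $x'$ and using $e\otimes g\in W_1$ shows that $\bar M=\sum_{x'}M_{xx'}$ does not depend on $x$. The calculation in Eq. (6) now gives

$$M=\sum_{x,x'}T_{xx'}\otimes M_{xx'}-(|X_1|-1)\,I\otimes\bar M.$$

The induction hypothesis applies to the blocks and to $\bar M$, which proves the claim. When $M=P$, applying the resulting representation to $e$ shows that its coefficients sum to one. $\square$

A separable matrix satisfies the condition in (a), as one sees by summing out the other agents. The converse fails.

**Example 1 (Entangled but Decomposable).** Give each of three agents the states $\{0,1\}$ and a single action. Draw $(x_1',x_2',x_3')$ uniformly from the four triples with $x_1'+x_2'\equiv x_3\pmod2$. All entries of $P^2$ equal $1/8$, so the stationary distribution is unique and positive.

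Each $x_i'$ is uniform whatever the current state, so exact decomposition holds by Proposition 1(a). If $P$ were separable, summing its representation over $x_3'$ would show that the law of $(x_1',x_2')$ does not depend on $x_3$. But the parity of this pair is $x_3$. Hence $P$ is entangled. Adding agents whose states are fresh uniform bits extends the example to every $N\ge3$.

## 6. Conclusion

Exact value decomposition for all rewards means that each agent's one-step law depends only on its own state and action. For two agents, a single block identity turns this condition into separability, which proves the theorem of Chen and Peng constructively. For three or more agents, the condition on marginals still characterizes value decomposition, while separability is strictly stronger.
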